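\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title{Limits of the Hybrid Scattering Transform\\ for Signals with Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second layer of the hybrid scattering transform records $L^p$ norms of Gabor responses of a spike train. Perlmutter, He, Iwen and Hirn showed that, for an indicator window and a signal with distinct pairwise distances, one random frequency reveals these distances and $O(p)$ random frequencies recover the amplitudes. We construct examples that limit both results when distances may repeat. First, for any $L$ frequencies there are two inequivalent positive signals, with at most $6L+3$ spikes each, whose responses have the same distribution at every scale. A similar bound holds for every compactly supported piecewise polynomial window. A filter bank that separates all positive signals with at most $k$ spikes thus needs $\Omega(k)$ frequencies, and we show that this order is attained for the indicator window and even $p\ge4$. Second, for the indicator window and integer $p$, we show that every signal on a grid can be extended by signed spikes so that all of its original distances cease to be singular scales, at every frequency, if and only if $p\equiv2\pmod4$.
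\end{abstract}

\section{Introduction}\label{sec:intro}

Scattering transforms \cite{mallat} model convolutional networks by fixed filters, pointwise nonlinearities and pooling. Since the filters are fixed, one can ask exactly which inputs such a network separates and how many filters it needs to do so.

Perlmutter, He, Iwen and Hirn \cite{phih} studied this question for a network with two layers. Its first layer turns a piecewise polynomial into a train of positive spikes, and its second layer measures the spike train with Gabor filters. Like them, we analyze the second layer. By a \emph{signal} we mean
\[
x=\sum_{j=1}^k a_j\delta_{v_j},\qquad k\ge1,\quad a_j\in\R\setminus\{0\},\quad v_1<\dots<v_k .
\]
It is \emph{positive} if every $a_j>0$, and its Fourier transform is $\widehat x(\xi)=\sum_j a_j\e^{-\ii\xi v_j}$. For an integer $p\ge1$, the measurements are
\[
f_\xi(s)[x]=\|g_{s,\xi}\star x\|_p^p,\qquad g_{s,\xi}(t)=w(t/s)\,\e^{\ii\xi t},\qquad s>0.
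\]
Unless we say otherwise, $w$ is the indicator window $1_{[0,1]}$. Two signals are \emph{equivalent} if they agree up to translation, reflection and sign.

Put $\Delta_{i,j}=v_j-v_i$ and $\D(x)=\{\Delta_{i,j}:i<j\}$. The function $s\mapsto f_\xi(s)[x]$ is piecewise linear, and its set $\mathcal S_\xi(x)$ of singular points lies in $\D(x)$. The two main results of \cite{phih} concern signals on a grid $h\Z$ that are \emph{collision free}, meaning that the $\Delta_{i,j}$ with $i<j$ are distinct. Their Theorem 2 says that $\mathcal S_\xi(x)=\D(x)$ for almost every $\xi$. Their Theorem 3 says that, outside an exceptional family of six-point supports, at most $4p+2$ random frequencies then recover the amplitudes almost surely. In particular, the number of frequencies does not depend on $k$.

Our first result shows that no bounded set of frequencies serves all signals, whatever nonlinearity is used. We call $x$ and $\tx$ \emph{indistinguishable at $\xi$} if
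\[
\int_\R\Phi(g_{s,\xi}\star x)\,dt=\int_\R\Phi(g_{s,\xi}\star\tx)\,dt
\]
for every $s>0$ and every continuous $\Phi:\C\to\R$ with $\Phi(0)=0$. This includes $\Phi(z)=|z|^p$ for all $p$ at once.

\begin{thm}\label{thm:lower}
Let $L\ge1$, $\xi_1,\dots,\xi_L\in\R$ and $h>0$. In each of the following cases there are two inequivalent positive signals, of the stated size, that are indistinguishable at every $\xi_\ell$.
\begin{itemize}
\item[(a)] For the indicator window and arbitrary frequencies, the signals lie on $h\Z$ and have at most $6L+3$ spikes each.
\item[(b)] For the indicator window and $L\ge3$ frequencies that are linearly independent over $\mathbb Q$, the signals have $3L$ spikes each. Alternatively, they have $6L-3$ spikes each, all of amplitude one. These signals need not lie on a grid.
\item[(c)] If $w$ is compactly supported with finitely many polynomial pieces of degree at most $r$, and no $\xi_\ell$ belongs to $(2\pi/h)\Z$, the signals lie on $h\Z$ and have at most $6L(r+1)+3$ spikes each.
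\end{itemize}
\end{thm}

Here the frequencies are chosen before the signals, as they are in a network. In \cite{phih} the signal is fixed first, and Theorem \ref{thm:lower} does not exclude a guarantee of that weaker kind in the presence of collisions. Case (b) applies almost surely to the normal frequencies used there.

Each signal in Theorem \ref{thm:lower} consists of three copies of one block. Reflecting one factor of a convolution is the classical source of homometric pairs \cite{rs}. The closest earlier construction is that of Acharya, Das, Milenkovic, Orlitsky and Pan \cite[Section 4]{admop}, who interleave copies of a string to obtain different strings with the same substring compositions. That is the analogue of the indicator window at the single frequency $\xi=0$. To reach other frequencies and windows, we reverse the mechanism of the first layer in \cite{phih}. We give the \emph{signal} vanishing moments, so that it sparsifies the \emph{window}. Nonuniqueness is also known for unpooled spectrograms sampled on lattices or parallel lines \cite{aw,gl}. Those results concern square integrable functions and one window, whereas our pairs are sparse and agree at all scales.

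The linear growth in Theorem \ref{thm:lower} cannot be improved. We say that $\Xi\subseteq\R$ \emph{determines} a class of signals if any two members with the same $f_\xi(s)$ for all $\xi\in\Xi$ and all $s>0$ are equivalent.

\begin{thm}\label{thm:upper}
Let $w=1_{[0,1]}$ and let $p\ge4$ be even. Let $\mathcal X$ be the class of all signals if $4\mid p$, and the class of positive signals otherwise.
\begin{itemize}
\item[(a)] Almost every choice of $4k-1$ frequencies determines the members of $\mathcal X$ with at most $k$ spikes. For those on a fixed grid $h\Z$, almost every choice of $2k+1$ frequencies suffices.
\item[(b)] If $4\mid p$, a set $\Xi\subseteq\R$ determines the class of all signals if and only if there is no signal whose Fourier transform vanishes on $\Xi$.
\end{itemize}
\end{thm}

Thus, for even $p\ge4$, the least number of frequencies that determines the positive signals with at most $k$ spikes lies between $(k-3)/6$ and $4k-1$. By part (b), when $4\mid p$ the admissible frequency sets are exactly those for which linear Fourier sampling is injective on spike trains.

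We next turn to the identity $\mathcal S_\xi(x)=\D(x)$. Example 1 of \cite{phih} shows that a collision can erase a singularity when $p=2$. In that case the singularities are governed by the autocorrelation, so only one number has to vanish, and such cancellation is classical \cite{huffman}. For larger $p$, a whole function of $\xi$ has to cancel. Whether this can always be arranged depends on $p$ modulo $4$. An \emph{extension} of $x$ is a signal obtained by adding finitely many spikes, of either sign, to the right of the support of $x$.

\begin{thm}\label{thm:erase}
Let $w=1_{[0,1]}$.
\begin{itemize}
\item[(a)] If $p\equiv2\pmod4$, every signal $x$ on $h\Z$ has an extension $y$ on $\frac{h}{2p}\Z$ such that $\mathcal S_\xi(y)\cap\D(x)=\emptyset$ for every $\xi\in\R$.
\item[(b)] If $4\mid p$, every signal $y$ satisfies $\mathcal S_\xi(y)=\D(y)$ for all but countably many $\xi$. For positive $y$ this holds for every even $p$.
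\item[(c)] If $p$ is odd, every extension $y$ of $\delta_0+2\delta_h$ satisfies $h\in\mathcal S_\xi(y)$ for all but countably many $\xi$.
\end{itemize}
In particular, the conclusion of (a) holds if and only if $p\equiv2\pmod4$.
\end{thm}

We do not prove the upper bound of Theorem \ref{thm:upper} for odd $p$, or for signed signals when $p=6,10,14,\dots$. For odd $p$ we also leave open whether some special signal loses a singularity on a set of frequencies of positive measure.

\section{Blocks and Cosine Polynomials}\label{sec:lemmas}

This section fixes notation and states the lemmas on which the theorems rest. Lemmas \ref{lem:three}--\ref{lem:cone} are proved in Section \ref{sec:aux}.

Let $\beta_{i,j}(\xi)=\sum_{l=i}^ja_l\e^{-\ii\xi v_l}$, with empty sums equal to zero. For $i\le j$ and $d>0$, set
\begin{equation}\label{eq:c}
c_{i,j}=|\beta_{i,j}|^p-|\beta_{i+1,j}|^p-|\beta_{i,j-1}|^p+|\beta_{i+1,j-1}|^p,\qquad C_d[x]=\sum_{\Delta_{i,j}=d}c_{i,j}.
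\end{equation}
The sum of $c_{i,j}$ over $I\le i\le j\le J$ telescopes to $|\beta_{I,J}|^p$. The set of $t$ for which $[t-s,t]$ contains both $v_i$ and $v_j$ has measure $(s-\Delta_{i,j})_+$. Together these facts give the following form of \cite[Theorem 4]{phih}:
\begin{equation}\label{eq:f}
f_\xi(s)[x]=s\sum_{j}|a_j|^p+\sum_{d\in\D(x)}C_d[x](\xi)\,(s-d)_+ .
\end{equation}
Hence $d\in\mathcal S_\xi(x)$ exactly when $C_d[x](\xi)\ne0$, and the slope for large $s$ is $|\widehat x(\xi)|^p$. If $p=2m$, expanding \eqref{eq:c} gives
\begin{equation}\label{eq:tuples}
c_{i,j}(\xi)=\sum a_{l_1}\cdots a_{l_{2m}}\cos\big((v_{l_1}+\dots+v_{l_m}-v_{l_{m+1}}-\dots-v_{l_{2m}})\xi\big),
\end{equation}
where the sum runs over all $2m$-tuples with least entry $i$ and greatest entry $j$.

The first three lemmas are used for Theorem \ref{thm:lower}. We write $u_T(t)=u(t-T)$. A signal $b$ is \emph{asymmetric} if no translate of its reflection equals $b$ or $-b$.

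\begin{lem}\label{lem:three}
Let $u:\R\to\C$ be bounded, measurable and compactly supported, and let $A,B>0$. Suppose that $u_A(t)=u_B(t)$ whenever $u(t)u_{A+B}(t)\ne0$. Then, for every continuous $\Phi$ with $\Phi(0)=0$,
\[
\int\Phi(u+u_A+u_{A+B})=\int\Phi(u+u_B+u_{A+B}).
\]
\end{lem}

\begin{lem}\label{lem:grid}
Let $L\ge1$, $r\ge0$ and $\xi_1,\dots,\xi_L\notin(2\pi/h)\Z$. There is a positive asymmetric signal $b$ on $h\Z$, with at most $2L(r+1)+1$ spikes, such that $\widehat b$ and its first $r$ derivatives vanish at every $\xi_\ell$.
\end{lem}

\begin{lem}\label{lem:generic}
Let $K\ge2$ and let $\xi_1,\dots,\xi_K$ be linearly independent over $\mathbb Q$. There is a positive asymmetric signal with $K+1$ spikes whose Fourier transform vanishes at every $\xi_\ell$. There is also such a signal with $2K+1$ spikes of amplitude one.
\end{lem}

The largest distance $\Delta_{1,k}$ never takes part in a collision. The next lemma shows that this one singularity can replace the phase of $\widehat x$.

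\begin{lem}\label{lem:outer}
Let $p$ and $\mathcal X$ be as in Theorem \ref{thm:upper}, and let $x,\tx\in\mathcal X$ have $k\ge2$ and $\widetilde k\ge2$ spikes. If $|\widehat x|=|\widehat{\tx}|$ and $c_{1,k}[x]=c_{1,\widetilde k}[\tx]$ on $\R$, then $x$ and $\tx$ are equivalent.
\end{lem}

For $b=(b_0,\dots,b_n)\in\R^{n+1}$, put $z=\e^{\ii\xi}$, $M=\sum_{j=1}^{n-1}b_jz^j$ and
\[
c[b]=|b_0+M+b_nz^n|^p-|M+b_nz^n|^p-|b_0+M|^p+|M|^p.
\]
This vanishes if $b_0b_n=0$. Otherwise it is the function $C_n$ of the signal $\sum_jb_j\delta_j$. The following lemma is the main step in Theorem \ref{thm:erase}.

\begin{lem}\label{lem:cone}
Let $p=2m$ with $m\ge3$ odd, and let $n\ge4m$ be even. Every real cosine polynomial of degree at most $mn$ is a finite sum of functions $c[b]$ with $b\in\R^{n+1}$.
\end{lem}

Finally, we quote a special case of the finite witness theorem of Amir, Gortler, Avni, Ravina and Dym \cite{amir}. An earlier result of this type is due to Sontag \cite{sontag}.

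\begin{lem}[\cite{amir}]\label{lem:witness}
Let $\mathbb M\subseteq\R^N$ be a countable union of affine subspaces of dimension at most $q$, and let $F:\R^N\times\R\to\R$ be real analytic. For almost every $(\xi_1,\dots,\xi_{2q+1})$ the following holds for all $\theta,\theta'\in\mathbb M$: if $F(\theta,\xi_\ell)=F(\theta',\xi_\ell)$ for every $\ell$, then $F(\theta,\cdot)=F(\theta',\cdot)$.
\end{lem}

\section{The Proof of Theorem \ref{thm:lower}}

Let $b$ be an asymmetric signal whose first and last spikes are at $0$ and $\tau$. For $B>A>\tau$, define
\begin{equation}\label{eq:pair}
x=b\star(\delta_0+\delta_A+\delta_{A+B}),\qquad \tx=b\star(\delta_0+\delta_B+\delta_{A+B}).
\end{equation}
Both signals have three times as many spikes as $b$, and both are positive if $b$ is.

We check that they are inequivalent. Their supports have the same convex hull, so equivalence would mean $\tx=\pm x$ or $\tx=\pm x^*$, where $*$ denotes reflection about the midpoint of the convex hull of the support. The first is impossible since $A\ne B$. The second would give $b=\pm b^*$, because $x^*=b^*\star(\delta_0+\delta_B+\delta_{A+B})$.

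Fix $s$ and $\xi$, and let $u=g_{s,\xi}\star b$. The two responses are $u+u_A+u_{A+B}$ and $u+u_B+u_{A+B}$, so it suffices to verify the hypothesis of Lemma \ref{lem:three}.

\begin{proof}[Proof of (a) and (b)]
For the indicator window, $u$ vanishes outside $[0,s+\tau]$, and $u(t)=\e^{\ii\xi t}\,\widehat b(\xi)$ when $\tau\le t\le s$. If $u(t)u_{A+B}(t)\ne0$, then $A+B\le t\le s+\tau$, so both $t-A$ and $t-B$ lie in $[\tau,s]$. Therefore the signals \eqref{eq:pair} are indistinguishable at $\xi$ whenever
\begin{equation}\label{eq:criterion}
\widehat b(\xi)\,\big(\e^{-\ii\xi A}-\e^{-\ii\xi B}\big)=0 .
\end{equation}

For (a), take $A,B\in h\Z$. The second factor in \eqref{eq:criterion} then vanishes on $(2\pi/h)\Z$. Obtain $b$ by applying Lemma \ref{lem:grid}, with $r=0$, to the remaining frequencies. If none remain, take $b=\delta_0+2\delta_h$.

For (b), obtain $b$ by applying Lemma \ref{lem:generic} to $\xi_1,\dots,\xi_{L-1}$, and take $B=A+2\pi/|\xi_L|$. The block $b$ has $L$ spikes, or $2L-1$ spikes of amplitude one.
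\end{proof}

\begin{proof}[Proof of (c)]
Take $b=\sum_jb_j\delta_{t_j}$ from Lemma \ref{lem:grid}, and let $\xi$ be one of the $\xi_\ell$. Let $\mathcal K$ be the set of breakpoints of $w$, including the ends of its support. Let $R$ be the diameter of $\mathcal K$ and let $\eta$ be its smallest gap. We have
\[
u(t)=\e^{\ii\xi t}\sum_jb_j\e^{-\ii\xi t_j}\,w\big((t-t_j)/s\big).
\]
If $[t-\tau,t]$ misses $s\mathcal K$, then $v\mapsto w((t-v)/s)$ is a polynomial of degree at most $r$ on $[0,\tau]$. The vanishing of $\widehat b$ and its first $r$ derivatives at $\xi$ then gives $u(t)=0$. Thus $u$ vanishes outside $s\mathcal K+[0,\tau]$.

If $u$ is nonzero at two points at distance $T>\tau$, these points correspond to different breakpoints, and so
\[
(T-\tau)/R\le s\le(T+\tau)/\eta .
\]
Choose $B>A>\tau$ in $h\Z$ with $(B-\tau)/R>(A+\tau)/\eta$. Then no scale $s$ admits both $T=A$ and $T=B$. Consequently $u(t)u_{A+B}(t)\ne0$ forces $u_A(t)=u_B(t)=0$, and Lemma \ref{lem:three} applies.
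\end{proof}

\section{The Proof of Theorem \ref{thm:upper}}

\begin{proof}
We first show that $\R$ determines $\mathcal X$. Suppose that $x,\tx\in\mathcal X$ have the same measurements at all frequencies. The slopes for large $s$ give $|\widehat x|^2=|\widehat{\tx}|^2$. The largest frequency in the cosine sum $|\widehat x|^2$ is $D=v_k-v_1$, so the two supports have the same diameter. If $D=0$, the signals are equivalent. If $D>0$, the jumps in slope at $s=D$ give $c_{1,k}[x]=c_{1,\widetilde k}[\tx]$, and Lemma \ref{lem:outer} applies.

For (a), the case $k=1$ is trivial, so let $k\ge2$. Since $p$ is even, the formulas for $|\widehat x(\xi)|^2$ and $c_{1,k}(\xi)$ define real analytic functions $F_1$ and $F_2$ of $(a,v,\xi)\in\R^k\times\R^k\times\R$. We represent signals with fewer spikes by inserting zero amplitudes, placed at interior indices when there are at least two spikes. After a translation, the parameters lie in the subspace $\{v_1=0\}$, which has dimension $q=2k-1$. On a grid they lie in $\R^k\times(h\Z)^k$, for which $q=k$.

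Almost every choice of $2q+1$ frequencies satisfies Lemma \ref{lem:witness} for both $F_1$ and $F_2$. If the measurements of $x$ and $\tx$ agree at these frequencies, the slopes for large $s$ show that $F_1$ agrees at them, and hence everywhere. The diameters are therefore equal. If they are positive, the jumps at $s=D$ show that $F_2$ agrees at the chosen frequencies, and hence everywhere. We conclude as before.

For (b), suppose that no signal has a Fourier transform vanishing on $\Xi$. By \eqref{eq:f} and \eqref{eq:tuples}, for fixed $s$ the function $\xi\mapsto f_\xi(s)[x]-f_\xi(s)[\tx]$ is a finite real cosine sum. It is thus either zero or the Fourier transform of a signal. Agreement on $\Xi$ therefore implies agreement on $\R$, and so equivalence.

Conversely, suppose that $\widehat b$ vanishes on $\Xi$, and translate $b$ so that its extreme spikes are at $0$ and $\tau$. The signal $b\star(\delta_0+2\delta_{\tau+1})$ is asymmetric, since its two halves have different total variation. Using it as the block in \eqref{eq:pair} gives an inequivalent pair that satisfies \eqref{eq:criterion} on $\Xi$.
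\end{proof}

Lemma \ref{lem:witness} also shows where collisions enter. The recovery of amplitudes in \cite{phih} uses only $\sum_j|a_j|^p$ and the functions $c_{i,i+1}$ and $c_{i,i+2}$, each of which involves at most three spikes. For a collision free signal with known support, each of these functions is a single jump in slope. For even $p$, seven generic frequencies therefore recover them simultaneously for all such signals on $h\Z$, however large $k$ is.

\section{The Proof of Theorem \ref{thm:erase}}

\begin{proof}[Proof of (a)]
Write $p=2m$ with $m$ odd, and rescale time so that $h=2p$. Each $d\in\D(x)$ is then an even integer with $d\ge4m$. Let $D$ be the diameter of the support of $x$. We start from $y=x$ and treat the elements $d\in\D(x)$ in decreasing order, keeping $y$ supported on $\Z$.

By \eqref{eq:tuples}, $C_d[y]$ is a cosine polynomial of degree at most $md$. If $m\ge3$, Lemma \ref{lem:cone} gives finitely many vectors $b^\nu\in\R^{d+1}$ with
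\[
\sum_\nu c[b^\nu]=-C_d[y].
\]
If $m=1$, then $C_d[y]=2\kappa\cos(d\xi)$ for some real $\kappa$, and the single vector $(1,0,\dots,0,-\kappa)$ does the same. Discard any vector with a zero first or last entry. Append the remaining blocks to $y$, each at distance more than $D$ to the right of all earlier spikes.

The function $c_{i,j}$ depends only on the spikes from $v_i$ to $v_j$, so the old functions $c_{i,j}$ do not change. No new pair of spikes has a distance in $(d,D]$, and the new pairs at distance $d$ are exactly the endpoints of the new blocks. Thus $C_d[y]$ becomes zero, while $C_{d'}[y]$ is unchanged for $d<d'\le D$. After the last step, $C_d[y]$ vanishes identically for every $d\in\D(x)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p=2m$ and $d\in\D(y)$. By \eqref{eq:tuples}, the coefficient of $\cos(md\xi)$ in $C_d[y]$ is $2\sum_{\Delta_{i,j}=d}(a_ia_j)^m$. This is positive if $m$ is even or $y$ is positive. Hence $C_d[y]$ is a nonzero entire function, and it has at most countably many zeros.
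\end{proof}

\begin{proof}[Proof of (c)]
Rescale so that $h=1$. By \eqref{eq:c},
\[
C_1[y]=\sum_j\epsilon_jS_j^{p/2},\qquad\epsilon_j=\pm1,
\]
where each $S_j$ is the squared Fourier modulus of a nonempty run of consecutive spikes, of diameter $d_j\le1$. Thus $S_j$ is a cosine sum with largest frequency $d_j$, and we regard it as an entire function. If $d_j=1$, then $\epsilon_j=1$. One of the terms is $S_0=5+4\cos\xi$, whose zeros $\pi\pm\ii\log2+2\pi\Z$ are simple.

Suppose that $C_1[y]$ has uncountably many real zeros. It is analytic away from the zeros of the $S_j$, so it vanishes on an interval on which every $S_j$ is positive. Continue this identity along a loop that winds once around a zero $\zeta$ of $\prod_jS_j$ and around no other zero. As $p$ is odd, the term $S_j^{p/2}$ changes sign exactly when $S_j$ has odd order at $\zeta$. By adding or subtracting the two identities, we discard all terms whose order at $\zeta$ differs in parity from that of $S_0$. After finitely many such steps we obtain a vanishing subsum that contains $S_0$ and in which every $S_j$ has odd order at every zero of $S_0$.

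For these $j$, the quotient $S_j/S_0$ is entire. We have $|S_j(\xi)|\le C\e^{|\operatorname{Im}\xi|}$ everywhere, and $|S_0(\xi)|\ge c\,\e^{|\operatorname{Im}\xi|}$ outside the discs of radius $1/2$ around the zeros of $S_0$. By the maximum principle and Liouville's theorem, $S_j/S_0$ is a nonzero constant. Hence $d_j=1$ and $\epsilon_j=1$ for every term of the subsum. A sum of positive terms cannot vanish, which is a contradiction.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:three}]
The function
\[
\Psi(z_1,z_2,z_3)=\Phi(z_1+z_2+z_3)-\sum_{i<j}\Phi(z_i+z_j)+\sum_i\Phi(z_i)
\]
vanishes when any $z_i$ is zero. The hypothesis therefore gives $\Psi(u,u_A,u_{A+B})=\Psi(u,u_B,u_{A+B})$ pointwise. Let $I(T)=\int\Phi(u+u_T)$. By translation invariance, both integrals in the lemma equal
\[
\int\Psi(u,u_A,u_{A+B})+I(A)+I(B)+I(A+B)-3\int\Phi(u).\qedhere
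\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
The powers of $\e^{-\ii h\xi_\ell}\ne1$ either form a nontrivial group of roots of unity or are dense in the unit circle. In both cases $0$ lies in their convex hull. Hence some positive signal on $h\Z$ has a Fourier transform vanishing at $\xi_\ell$. Convolving $r+1$ copies of each of these $L$ signals gives a positive signal $b^\circ$ with the required zeros.

It remains to reduce the number of spikes and to break symmetry. Put $n=2L(r+1)$ and
\[
\phi(v)=\big(v^\nu\e^{-\ii\xi_\ell v}\big)_{0\le\nu\le r,\ 1\le\ell\le L}\in\C^{L(r+1)}\cong\R^n .
\]
A signal $\sum_jb_j\delta_{t_j}$ has the required zeros exactly when $\sum_jb_j\phi(t_j)=0$. Every $v\in h\Z$ lies in the support of a translate of $b^\circ$, so $-\phi(v)$ is a nonnegative combination of elements of $\phi(h\Z)$. Applying this to a basis chosen from $\phi(h\Z)$, we find a finite set $G\subset h\Z$ such that the convex cone generated by $\phi(G)$ is the whole real span of $\phi(h\Z)$.

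Choose $v_*\in h\Z$ with $v_*-\max G>\operatorname{diam}G$. By Carath\'eodory's theorem for cones, the nonzero vector $-\phi(v_*)$ is a positive combination of at most $n$ elements of $\phi(G)$. This gives a positive signal with the required zeros and with between $2$ and $n+1$ spikes. If it has at least three spikes, its last gap exceeds its first, so it is asymmetric. The only symmetric possibility is two equal spikes at some distance $T$. In that case we convolve with $\delta_0+2\delta_T$ and obtain $3\le n+1$ spikes with amplitudes proportional to $(1,3,2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Since signals are real, we may assume that every $\xi_\ell>0$. Let $n=K+1$ or $n=2K+1$. For a $K\times n$ matrix $\zeta$ with unimodular entries and for $a,\theta\in\R^n$, set
\[
F(\zeta,a,\theta)=\Big(\sum_{j=1}^na_j\zeta_{\ell j}\e^{-\ii\xi_\ell\theta_j}\Big)_{\ell=1}^K\in\C^K .
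\]
Then $F$ vanishes at $\zeta^0_{\ell j}=\e^{2\pi\ii\ell j/n}$, $a=(1,\dots,1)$, $\theta=0$. Write $\mathcal F_\ell y=\sum_jy_j\e^{2\pi\ii\ell j/n}$. The differential of $F$ in $(a,\theta)$ at this point is
\[
(\dot a,\dot\theta)\mapsto\big(\mathcal F_\ell\dot a-\ii\xi_\ell\mathcal F_\ell\dot\theta\big)_{\ell=1}^K .
\]

Suppose that $n=K+1$ and that $(\dot a,\dot\theta)$ is in the kernel. Equation $\ell$ and the conjugate of equation $n-\ell$ give $\mathcal F_\ell\dot a=\ii\xi_\ell\mathcal F_\ell\dot\theta=-\ii\xi_{n-\ell}\mathcal F_\ell\dot\theta$. Since $\xi_\ell+\xi_{n-\ell}>0$, both $\dot a$ and $\dot\theta$ are constant vectors. The real rank is thus $2n-2=2K$. If $n=2K+1$, we keep $a$ fixed. The kernel of the differential in $\theta$ consists of the constant vectors, so the rank is again $2K$.

By the implicit function theorem, for every $\zeta$ near $\zeta^0$ there is a zero $(a,\theta)$ of $F(\zeta,\cdot,\cdot)$ with all $a_j>0$ and $|\theta_j|<1$. In the second case all $a_j=1$. By Kronecker's theorem, for each $j$ there are arbitrarily large $t_j$ such that $(\e^{-\ii\xi_\ell t_j})_\ell$ is as close as we wish to column $j$ of $\zeta^0$. Choose them so that the gaps $t_{j+1}-t_j$ exceed $2$ and the last gap exceeds the first by more than $4$. Taking $\zeta_{\ell j}=\e^{-\ii\xi_\ell t_j}$, the signal $\sum_ja_j\delta_{t_j+\theta_j}$ has all the stated properties.
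\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outer}]
Write $p=2m$, and mark the quantities belonging to $\tx$ with a tilde. The highest term of $|\widehat x|^2$ is $2a_1a_k\cos(D\xi)$, where $D=v_k-v_1$. Hence $D$ and $a_1a_k$ are the same for both signals. The hypotheses are identities between entire functions of $\xi$, so we may replace each $\e^{-\ii\xi t}$ by $z^t$ with $0<z<1$. All estimates below refer to $z\to0^+$.

Put $Z=z^D$ and $\rho=a_k/a_1$, and write
\[
U=\sum_j\frac{a_j}{a_1}z^{v_j-v_1}=1+U_0+\rho Z,\qquad V=\sum_j\frac{a_j}{a_k}z^{v_k-v_j}=1+V_0+Z/\rho .
\]
After multiplication by $Z/(a_1a_k)$, the functions $|\beta_{1,k}|^2$, $|\beta_{2,k}|^2$, $|\beta_{1,k-1}|^2$ and $|\beta_{2,k-1}|^2$ become
\[
P=UV,\qquad\alpha_1=(U_0+\rho Z)(1+V_0),\qquad\alpha_2=(V_0+Z/\rho)(1+U_0),\qquad\gamma=U_0V_0 .
\]
By hypothesis, $P$ and $\alpha_1^m+\alpha_2^m-\gamma^m$ are the same for both signals. Since $U_0,V_0\to0$, direct expansion gives
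\begin{align}
\alpha_1+\alpha_2-\gamma&=P-1-Z^2,\label{eq:sum}\\
\alpha_1\alpha_2&=P\gamma+o(Z),\label{eq:prod}\\
U+V&=P+1-\gamma+o(Z).\label{eq:UV}
\end{align}
We will show that $\Gamma=\gamma-\widetilde\gamma$ is $o(Z)$.

Let $d$ be the smallest of the first and last gaps of the two signals. We may assume that it occurs in $x$. Put $\varepsilon=z^d$. Then $\alpha_1,\alpha_2,\gamma$ and their counterparts for $\tx$ are $O(\varepsilon)$, and $\max(|\alpha_1|,|\alpha_2|)\ge c\varepsilon$ for some $c>0$. With $\sigma=(\alpha_1+\alpha_2)/2$ and $\eta=(\alpha_1-\alpha_2)^2/4\ge0$, we have
\[
\alpha_1^m+\alpha_2^m=N(\sigma,\eta),\qquad N(\sigma,\eta)=2\sum_{0\le j\le m/2}\binom m{2j}\sigma^{m-2j}\eta^j .
\]
By \eqref{eq:sum}, $\sigma-\widetilde\sigma=\Gamma/2$. Therefore
\[
N(\sigma,\eta)-N(\sigma,\widetilde\eta)=N(\widetilde\sigma,\widetilde\eta)-N(\sigma,\widetilde\eta)+\gamma^m-\widetilde\gamma^m=O(\varepsilon^{m-1}|\Gamma|).
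\]
The left side equals $(\eta-\widetilde\eta)H$, where
\[
H=2\sum_{1\le j\le m/2}\binom m{2j}\sigma^{m-2j}\sum_{l=0}^{j-1}\eta^l\,\widetilde\eta^{\,j-1-l}.
\]
If $m$ is even, every term of $H$ is nonnegative, so $H\ge\max(|\sigma|,\sqrt\eta)^{m-2}$. Here $|\sigma|+\sqrt\eta=\max(|\alpha_1|,|\alpha_2|)\ge c\varepsilon$. If instead $x$ is positive, then $\sigma\ge c\varepsilon/2$, every term is again nonnegative, and $H\ge\sigma^{m-2}$. In both cases $H\ge(c\varepsilon/2)^{m-2}$, and so $\eta-\widetilde\eta=O(\varepsilon|\Gamma|)$.

Since $\alpha_1\alpha_2=\sigma^2-\eta$, equation \eqref{eq:prod} now gives $P\Gamma=O(\varepsilon|\Gamma|)+o(Z)$. As $P\to1$ and $\varepsilon\to0$, we obtain $\Gamma=o(Z)$.

By \eqref{eq:UV}, $U+V-\widetilde U-\widetilde V=o(Z)$. This is a linear combination of powers $z^t$ with $0\le t\le D$, so it vanishes identically. Together with $UV=\widetilde U\widetilde V$, this yields $(U-\widetilde U)(U-\widetilde V)=0$. By analyticity, $U=\widetilde U$ or $U=\widetilde V$. Thus $x$ is a real multiple of a translate of $\tx$ or of its reflection. The multiple is $\pm1$ because $|\widehat x|=|\widehat{\tx}|$.
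\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Let $\mathcal P$ be the space of real cosine polynomials of degree at most $mn$. Since $c[b]$ is homogeneous in $b$, the finite sums of these functions form a convex cone in $\mathcal P$. A convex cone that is a proper subset of a finite dimensional space lies in a closed half-space. It therefore suffices to show that a linear functional $\Lambda$ on $\mathcal P$ with $\Lambda(c[b])\ge0$ for all $b$ is zero. Put $\lambda(j)=\Lambda(\cos j\xi)$ for $|j|\le mn$, so that $\lambda(-j)=\lambda(j)$.

Taking $b_0=\varepsilon$ and $b_n=\pm\varepsilon$ gives $c[b]=\pm2m\varepsilon^2Q(M)+O(\varepsilon^3)$, where
\[
Q(M)=\operatorname{Re}\Big(m\,M^{m-1}\overline M^{\,m-1}z^n+(m-1)\,M^m\overline M^{\,m-2}z^{-n}\Big).
\]
Hence $\Lambda(Q(M))=0$ for all real $b_1,\dots,b_{n-1}$. It follows that $\Lambda$ annihilates the coefficient in $Q$ of every monomial in these variables.

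\emph{Low frequencies.} Take $M=z^\mu+tz^\nu$ with $1\le\mu,\nu\le n-1$. The coefficients of $t^0$ and $t^1$ give
\begin{gather}
m\lambda(n)+(m-1)\lambda(2\mu-n)=0,\label{eq:r1}\\
m\big[\lambda(n+\mu-\nu)+\lambda(n-\mu+\nu)+\lambda(\mu+\nu-n)\big]+(m-2)\lambda(3\mu-\nu-n)=0.\label{eq:r2}
\end{gather}
The bracket is symmetric in $\mu$ and $\nu$, and $m\ne2$, so
\begin{equation}\label{eq:r3}
\lambda(3\mu-\nu-n)=\lambda(3\nu-\mu-n).
\end{equation}
By \eqref{eq:r1}, $\lambda$ takes one value $\lambda_0$ on the even $j$ with $|j|\le n-2$, and $m\lambda(n)=-(m-1)\lambda_0$. Equation \eqref{eq:r3} at $(\mu,\nu)=(n-1,n-3)$ gives $\lambda(n)=\lambda(n-8)=\lambda_0$. Thus $\lambda_0=\lambda(n)=0$.

Taking $\nu=\mu-1$ in \eqref{eq:r3} gives $\lambda(j)=\lambda(j-4)$ for odd $j$ with $5-n\le j\le n-1$. Since $\lambda(1)=\lambda(-1)$, the function $\lambda$ takes one value $\lambda_1$ on the odd $j$ with $|j|\le n-1$. Equation \eqref{eq:r3} at $(n-1,n-4)$ gives $\lambda(n+1)=\lambda(n-11)=\lambda_1$. Then \eqref{eq:r2} at $(n-1,n-2)$ reads $(4m-2)\lambda_1=0$. Hence $\lambda(j)=0$ for $|j|\le n$.

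\emph{Middle frequencies.} Let $1\le E\le(m-1)(n-2)$, and choose $\mu_1,\dots,\mu_{m-1}\in\{1,\dots,n-1\}$ with $\sum_i(\mu_i-1)=E$. Consider the coefficient of $b_1^{m-1}b_{\mu_1}\cdots b_{\mu_{m-1}}$ in $Q$. It is a nonnegative combination of cosines with frequencies of the form
\[
n+\sum_i\pm(\mu_i-1)\qquad\text{or}\qquad2-n+\sum_i\pm(\mu_i-1),
\]
and the frequency $n+E$ occurs. Its degree is therefore exactly $n+E$. Induction on $E$ gives $\lambda(j)=0$ for $|j|\le n+(m-1)(n-2)=mn-2m+2$.

\emph{High frequencies.} Expand $c[b]$ as in \eqref{eq:tuples}. A tuple in $\{0,\dots,n\}^{2m}$ now contributes to $\Lambda(c[b])$ only if its frequency exceeds $mn-(2m-2)$ in absolute value. Since $2m-2<n/2$, exactly $m$ entries of such a tuple exceed $n/2$. As $m$ is odd, changing the sign of every $b_j$ with $j>n/2$ changes the sign of $\Lambda(c[b])$. Both values are nonnegative, so $\Lambda(c[b])=0$ for all $b$.

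Finally, for $\mu_1,\dots,\mu_{m-1}\in\{0,\dots,n\}$, the coefficient of $b_0^mb_nb_{\mu_1}\cdots b_{\mu_{m-1}}$ in $c[b]$ is a cosine polynomial of degree exactly $n+\sum_i\mu_i$, and $\Lambda$ annihilates it. These degrees take every value from $n$ to $mn$. A last induction gives $\Lambda=0$.
\end{proof}

\section{Synthesis of Ambiguous Signals}

We close with two explicit pairs and with an example showing that Theorem \ref{thm:lower} needs some hypothesis on the window. The experiments in \cite{phih} use signals of length $128$ and two frequencies. For the indicator window, these frequencies already fail on a much shorter pair.

\begin{example}
Let $\xi_1=41\pi/128$ and $\xi_2=23\pi/128$, as in \cite{phih}. Define $b=\sum_jb_j\delta_j$ by
\[
\sum_{j=0}^{11}b_jz^j=(1+2z)\big(1-2z^2\cos2\xi_1+z^4\big)\big(1-2z^3\cos3\xi_2+z^6\big).
\]
With $A=12$ and $B=13$, the signals \eqref{eq:pair} are positive, inequivalent, supported in $\{0,\dots,36\}$, and indistinguishable at $\xi_1$ and $\xi_2$.
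\end{example}

\begin{proof}
Both cosines are negative, so every $b_j\ge0$. The block is asymmetric because $b_0=1$ and $b_{11}=2$. The polynomial vanishes at $\e^{-\ii\xi_1}$ and $\e^{-\ii\xi_2}$, so \eqref{eq:criterion} holds.
\end{proof}

\begin{example}
For no $\alpha>0$ does the lattice $\alpha\Z$ determine the positive signals with six spikes.
\end{example}

\begin{proof}
Take $b=\delta_0+2\delta_1$, $A=2$ and $B=2+2\pi/\alpha$ in \eqref{eq:criterion}.
\end{proof}

\begin{example}
Let $p$ and $\mathcal X$ be as in Theorem \ref{thm:upper}. For the complex window $w(t)=\e^{\ii t}1_{[0,1]}(t)$, any single frequency $\xi_0$ determines $\mathcal X$.
\end{example}

\begin{proof}
The measurement at scale $s$ is that of the indicator window at frequency $\xi=\xi_0+1/s$. On each component of $(0,\infty)\setminus(\D(x)\cup\D(\tx))$, the indicator measurements of $x$ and $\tx$ differ by $sP(\xi)+Q(\xi)$, where $P$ and $Q$ are finite cosine sums. If the new measurements agree, then $P(\xi)+(\xi-\xi_0)Q(\xi)$ vanishes on an interval, and hence on $\R$. Since $P$ is bounded, $Q$ tends to zero at infinity. This forces $Q=0$, and then $P=0$. The indicator measurements therefore agree at all frequencies, and we showed in the proof of Theorem \ref{thm:upper} that these determine $\mathcal X$.
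\end{proof}

\begin{thebibliography}{9}

\bibitem{admop} J. Acharya, H. Das, O. Milenkovic, A. Orlitsky, and S. Pan. String reconstruction from substring compositions. \emph{SIAM J. Discrete Math.}, 29(3):1340--1371, 2015. arXiv:1403.2439.

\bibitem{aw} R. Alaifari and M. Wellershoff. Phase retrieval from sampled Gabor transform magnitudes: counterexamples. \emph{J. Fourier Anal. Appl.}, 28, 2022. arXiv:2010.01078.

\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.06529.

\bibitem{gl} P. Grohs and L. Liehr. Non-uniqueness theory in sampled STFT phase retrieval. \emph{SIAM J. Math. Anal.}, 55, 2023. arXiv:2207.05628.

\bibitem{huffman} D. A. Huffman. The generation of impulse-equivalent pulse trains. \emph{IRE Trans. Inform. Theory}, 8(5):10--16, 1962.

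\bibitem{mallat} S. Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65(10):1331--1398, 2012.

\bibitem{phih} M. Perlmutter, J. He, M. Iwen, and M. Hirn. A hybrid scattering transform for signals with isolated singularities. In \emph{55th Asilomar Conference on Signals, Systems, and Computers}, 2021. arXiv:2110.04910.

\bibitem{rs} J. Rosenblatt and P. D. Seymour. The structure of homometric sets. \emph{SIAM J. Algebraic Discrete Methods}, 3(3):343--350, 1982.

\bibitem{sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.

\end{thebibliography}

\end{document}
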